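# SUFFICIENT DIMENSION REDUCTION WITHOUT THE LINEARITY CONDITION: THE OPTIMAL RATE WITH A DIVERGING NUMBER OF PREDICTORS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Least squares regression of transformed responses estimates the central subspace at the rate $\sqrt{p/n}$ when the predictors satisfy the linearity condition. We show that a diverging number of predictors can take the place of this condition, provided the estimator is corrected. For most index subspaces, a polynomial-time pairwise difference correction has error of order $\sqrt{p/n+p\tau}$, where $\tau$ measures the chance that two independent predictor vectors are nearly collinear. The link need not be smooth or even continuous. The predictor distribution is unknown and may be discrete; it needs four moments and a weak concentration property of quadratic forms. Neither term of the rate can be improved. For linear mixtures of independent variables, the rate is $\sqrt{p/n}$ throughout $C\log n\le p=o(n)$. For independent binary predictors, this rate becomes attainable at the sharp threshold $p\sim\log_2 n$.

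**Key words and phrases:** Central subspace, diverging parameters, linearity condition, minimax rate, sliced inverse regression.

## 1. Introduction

Sufficient dimension reduction (Li (1991), Cook (1998)) replaces a predictor $X\in\mathbb R^p$ by a few indices $B^TX$ such that $Y\perp\!\!\!\perp X\mid B^TX$. The smallest possible $\mathrm{Span}(B)$ is the central subspace. Inverse regression estimates this subspace without a model for $Y$ given $B^TX$. In exchange it requires the linearity condition, that $E(X\mid B^TX)$ be linear in $B^TX$, which typically fails for skewed or discrete predictors.

Wu and Li (2011) considered the estimators obtained by regressing transformations of $Y$ on $X$, a family that contains sliced inverse regression (SIR). Their main estimation theorem gives the rate $\sqrt{p/n}$ when $p\log n/n\to0$, and the limit spans the central subspace under linearity and coverage conditions. The logarithm can be removed by the results of Oliveira (2016). Lin, Zhao, and Liu (2018) showed that SIR is consistent only if $p/n\to0$. Minimax rates were found by Tan, Shi, and Yu (2020), Lin et al. (2021), and Huang, Tian, and Lin (2023), in models where linearity holds. Without linearity, Xia (2007), Li and Dong (2009), and Ma and Zhu (2012) treated fixed $p$ under smoothness or modeling assumptions. In high dimensions, Yang, Balasubramanian, and Liu (2017) used a known predictor density, and the bounds of Ai et al. (2014) and Goldstein and Wei (2019) contain a bias term that does not decrease with $n$.

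Wu and Li supported the linearity condition by the theorem of Hall and Li (1993) that it holds approximately for most $B$ as $p\to\infty$; see also Leeb (2013) and Steinberger and Leeb (2018). This approximation is too coarse to give their rate. Example 4.1 below has independent predictors for which the least squares estimator has error of order $p^{-1/2}$, which dominates $\sqrt{p/n}$ whenever $p=o(\sqrt n)$.

In this article we recover the full rate without linearity. We correct the estimator of Wu and Li and prove that, for most $B$, the error is of order
$$r_n=\sqrt{p/n+p\tau},$$
where $\tau$ is a weighted probability that two copies of $X$ are nearly collinear. For independent predictors $\tau$ is exponentially small in $p$. Thus at $p=n^{1/4}$ the error in Example 4.1 falls from $n^{-1/8}$ to $n^{-3/8}$, and at $p=(\log n)^2$ it falls from $1/\log n$ to $(\log n)/\sqrt n$. We also prove a matching lower bound. We know of no earlier result that attains $\sqrt{p/n}$ with diverging $p$, an unknown non-elliptical design and an arbitrary link, or that determines how many predictors this requires.

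The reason is that a typical projection of a high-dimensional distribution is very smooth, even when it is not very close to normal. This principle and its second moment proof go back to Kaufman (1968); see Peres and Schlag (2000). We exploit it with an estimating function whose bias is small once the design is smooth, whatever the link. That function is a density-weighted form of the equations of Li and Dong (2009) and Ma and Zhu (2012). It uses pairwise differences as in Powell, Stock, and Stoker (1989) and a flat-top kernel as in Politis and Romano (1999). Refining an index with shrinking bandwidths is an idea of Hristache et al. (2001).

Section 2 defines the estimator and gives its rate. Section 3 contains the lower bound, Section 4 two examples, and Section 5 a discussion. The conditions and the longer proofs are in the Appendices.

## 2. Dimension Reduction Basis Estimation

### 2.1. Response transformation and the initial estimator

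We observe $n$ independent copies of $(X,Y)$, with $E(X)=0$ and $\mathrm{Cov}(X)=\Sigma$. Given $X$, the response has distribution $F(\cdot\mid Z)$, where $Z=B^TX$ and $B\in\mathbb R^{p\times d}$. The link $F$ is any Markov kernel and may change with $n$. Our target is $\mathrm{Span}(B)$, which is the central subspace whenever the latter exists and has dimension $d$. As in Wu and Li (2011), $d$ is fixed and known, and $f=(f_1,\ldots,f_h)^T$ is a vector of response transformations with $h$ fixed. Throughout, $p\to\infty$ and $p/n\to0$.

"Most $B$" refers to the law $\gamma_p$ of a matrix with independent $N(0,1/p)$ entries, under which $\mathrm{Span}(B)$ is uniformly distributed. We write $E_B$ for integration against $\gamma_p$, and $P(\cdot\mid B)$ for the law of the sample. With $X'$ an independent copy of $X$ and $Z'=B^TX'$, $E_X$ denotes expectation over $X,X'$ for fixed $B$.

The Euclidean, spectral and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$. The distance between $d$-dimensional subspaces is $\mathrm{dist}(\mathcal S,\mathcal S')=\|P_{\mathcal S}-P_{\mathcal S'}\|$, and a matrix argument stands for its span. The constants $c,C$, and those implied by $\lesssim$, depend only on $d$, $h$, the cutoff function chosen below and the constants in Appendix A.

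Let $N\sim N(0,I_d)$ have density $\phi$, and put
$$g(z)=\int f(y)F(dy\mid z),\qquad \Gamma=E\{Ng(N)^T\},\qquad \Theta_0=\Sigma^{-1}E_X\{Xg(Z)^T\}.$$
Let $\hat\Theta\in\mathbb R^{p\times h}$ be the least squares coefficient matrix of $f(Y)$ on $X$, computed from the first $\lfloor n/2\rfloor$ observations. Its $d$ leading left singular vectors form the estimator of Wu and Li.

### 2.2. Correction via pairwise differences

Fix a smooth radial function $\chi:\mathbb R^d\to[0,1]$ that is $1$ on $|t|\le1$ and $0$ on $|t|\ge2$. With $e_t(z)=\exp(it^Tz)$, define
$$K_T(z)=(2\pi)^{-d}\int\chi(t/T)e_t(z)\,dt,\qquad w(z)=\frac{\chi(z/\rho)}{\phi(z)}.$$
Here $\rho$ is a constant so large that $\sqrt h\int|\nabla[\{1-\chi(z/\rho)\}\phi(z)]|\,dz\le c_0/4$, with $c_0$ as in Condition (iv). Since $\Gamma=-\int\nabla\phi\,g^T$, the matrix $\Gamma_\rho=-\int\nabla(\phi^2w)\,g^T$ satisfies
$$\|\Gamma_\rho-\Gamma\|\le c_0/4.\tag{2.1}$$
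For $A\in\mathbb R^{p\times d}$, the estimating function is
$$\Psi_T(A)=E_X\big[(X-X')K_T\{A^T(X-X')\}w(A^TX)g(Z)^T\big].$$

Let $l_0=\lceil(d+3)\log_2\log p\rceil$, and let $A_{l_0}$ be the estimator of Section 2.1. For $l=l_0,l_0+1,\ldots$, as long as $2^l\le\sqrt{n/p}$, do the following.

1. Take $n_l=\lfloor2^l\sqrt{np}/4\rfloor$ unused observations, and set $T_l=l+\log p$. From these observations compute $\hat\Sigma_l=n_l^{-1}\sum_iX_iX_i^T$ and
$$\hat\Psi_l=\frac1{n_l(n_l-1)}\sum_{i\ne j}(X_i-X_j)K_{T_l}\{A_l^T(X_i-X_j)\}w(A_l^TX_i)f(Y_i)^T.$$
2. With $+$ denoting the Moore–Penrose inverse, compute
$$S_l=(I-A_lA_l^T)\hat\Sigma_l^{+}\hat\Psi_l(A_l^T\hat\Theta)^+.$$
Replace $S_l$ by zero if $\|S_l\|>2^{1-l}$.
3. Let $A_{l+1}$ be an orthonormal basis of $\mathrm{Span}(A_l+S_l)$.

The estimator $\hat{\mathcal S}$ is the span of the last iterate. There are enough observations because $\sum_ln_l\le n/2$. The procedure takes $O(n^2+np^2)$ arithmetic operations and kernel evaluations. It does not use the quantities $\eta$, $\kappa$ or $\tau$ of Appendix A.

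### 2.3. Asymptotic properties

Our first lemma says that the projected design has almost no high frequencies. Put $R=|X|^2/p$ and $\omega=1+R$. Regard $\Phi=(1,X/\sqrt p,XX^T/p,\omega)$ as one Euclidean vector, so that $|\Phi|^2\le2\omega^2$. For bounded measurable $\psi:\mathbb R^d\to\mathbb C$, let
$$\Xi(\psi)=E_X\{\Phi\,\psi(Z)\},\qquad\zeta(t)=|\Xi(e_t)|.$$
We use the fact that, for any fixed polynomial $q$ and all $T>0$,
$$\|q\phi-K_T*(q\phi)\|_1\lesssim e^{-T^2/4}.\tag{2.2}$$
This is trivial for $T\le1$. For $T>1$, bound the $L^1$ norm by the $L^2$ norms of the derivatives of order at most $d$ of the Fourier transform. That transform is a polynomial times $\{1-\chi(t/T)\}e^{-|t|^2/2}$.

**Lemma 1.** *Under Conditions* (i) *and* (iii) *of Appendix A:*

(a) $E_B\zeta(t)^2\lesssim e^{-\kappa|t|^2/2}+\tau$.

(b) $E_B|\Xi(\psi-K_T*\psi)|^2\lesssim\|\psi\|_\infty^2(e^{-\kappa T^2/4}+\tau)$.

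(c) *If* (v) *also holds, then* $E_B\sup_\psi|\Xi(\psi-K_T*\psi)|^2\lesssim e^{-\kappa T^2/4}+\tau$, *where the supremum is over bounded integrable $\psi$ with $\|\psi\|_2\le1$.*

**Proof of Lemma 1.** For bounded $r$,
$$E_B|\Xi(r)|^2=E\big[\langle\Phi,\Phi'\rangle\,E_B\{r(B^TX)\overline{r(B^TX')}\}\big].$$
The event $\mathcal E$ of Condition (iii) contributes at most $2\tau\|r\|_\infty^2$. For $r=e_t$ the inner expectation is $\exp\{-|t|^2|X-X'|^2/(2p)\}$, and $|X-X'|^2\ge\kappa p$ off $\mathcal E$. This gives (a).

For $(X,X')$ outside $\mathcal E$, the $\gamma_p$-law of $B^TX$ given $B^TX'$ is normal with covariance $s^2I_d$, where $s^2=\min_a|X-aX'|^2/p\ge\kappa$. The mean of $\psi-K_T*\psi$ under this law has modulus at most $\|\psi\|_\infty\|\phi-K_{sT}*\phi\|_1$. Now (2.2) gives (b).

Under (v), integrating the formula for $r=e_t$ over $t$ gives
$$E_B\int_{|t|\ge T}\zeta(t)^2dt\lesssim e^{-\kappa T^2/4}+\tau,\qquad T\ge0.$$
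Hence, for almost every $B$, the vector measure $\Xi$ has a square integrable density. By Plancherel's theorem, $|\Xi(\psi-K_T*\psi)|^2\lesssim\|\psi\|_2^2\int_{|t|\ge T}\zeta^2$, which proves (c). ∎

The next lemma is an estimate of Hall–Li type. It serves only to start the iteration and to make it contract, and its error does not enter the final rate. Let $\Delta(\psi)=|\Delta_0(\psi)|+|\Delta_1(\psi)|+\|\Delta_2(\psi)\|$, where
$$\begin{aligned}
\Delta_0(\psi)&=E_X\psi(Z)-E\psi(N),\\
\Delta_1(\psi)&=E_X\{X\psi(Z)\}-\Sigma B\,E\{N\psi(N)\},\\
\Delta_2(\psi)&=E_X\{XX^T\psi(Z)\}-\Sigma E\psi(N)-\Sigma B\,E\{(NN^T-I)\psi(N)\}B^T\Sigma.
\end{aligned}$$

**Lemma 2.** *Under Conditions* (i)–(iii), $E_B\Delta(\psi)\lesssim\eta(\log p)^{2d+4}$ *whenever $|\psi|\le1$. If* (v) *also holds, the supremum over such $\psi$ may be taken inside the expectation.*

Put $M=(B^TB)^{-1/2}$, $U=BM$ and $Q=I-UU^T$. The event $\Omega=\{\|M-I\|_F\le p^{-1/4}\}$ has $\gamma_p$-probability tending to one. Write $T_0=\log p$ and $\bar T=2\log(1/\tau)$, and let $\Psi_T'(A)[V]$ be the derivative of $\Psi_T$ at $A$ in the direction $V$.

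**Lemma 3.** *Suppose Conditions* (i)–(iii) *hold and $\max_k|g_k|\le1$. With $T$ ranging over $[T_0,\bar T]$:*

(a) $E_B1_\Omega\|\Psi_T(U)\|\lesssim\sqrt p\,(e^{-cT^2}+\sqrt\tau)$.

(b) $E_B1_\Omega J_1\to0$, *where* $J_1=\sup_T\sup_{\|V\|\le1}\|Q\Sigma^{-1}\Psi_T'(U)[V]+QV\Gamma_\rho\|$.

(c) $E_B1_\Omega J_2\lesssim1$, *where* $J_2=\sup_T\sup_zE_X\{\omega|K_T(U^TX-z)|\}$.

*If* (v) *also holds, the supremum over $g$ may be taken inside the expectations in* (a) *and* (b).

**Theorem 1.** *Suppose Conditions* (i)–(iv) *of Appendix A hold, $p\to\infty$ and $p/n\to0$. For each $\delta>0$ there is a constant $C_\delta$ such that, for all large $n$, there is a set $\mathcal G$ with $\gamma_p(\mathcal G)\ge1-\delta$ and*
$$P\Big\{\mathrm{dist}(\hat{\mathcal S},B)>C_\delta\sqrt{p/n+p\tau}\ \Big|\ B\Big\}\le\delta\quad\text{for every }B\in\mathcal G.$$
*If* (v) *also holds, one set $\mathcal G$ serves for all links and transformations that satisfy* (iv).

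Lemmas 2 and 3 and Theorem 1 are proved in Appendix B.

**Corollary 1.** *Let $X=\Sigma^{1/2}W$, where $\Sigma$ is a correlation matrix with eigenvalues bounded away from $0$ and $\infty$, and the $W_j$ are i.i.d. with mean zero, unit variance and bounded fourth moment. Assume* (iv). *There is a constant $C$ such that Theorem 1 holds with the rate $\sqrt{p/n}$ whenever $C\log n\le p=o(n)$. If the density of $W_1$ is bounded by a constant, then $\mathcal G$ does not depend on the link.*

**Proof of Corollary 1.** Condition (i) is immediate. Condition (ii) holds with $\eta\asymp p^{-1/2}$, because $\mathrm{Var}(W^THW)\le(2+EW_1^4)\|H\|_F^2$. Next,
$$\min_a|X-aX'|^2\ge c_1\lambda_{\min}\Big\{\sum_{j=1}^p(W_j,W_j')^T(W_j,W_j')\Big\}.$$
Fact (F1) of Appendix B, in dimension two, gives $P(\mathcal E)\le2e^{-cp}$ for $\kappa=c_1/2$. Since $E\omega^2\lesssim1$, the Cauchy–Schwarz inequality gives (iii) with $\tau=Ce^{-cp}$.

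With a bounded density, $P(|W-W'|\le s\sqrt p)\le(Cs)^p$. Thus $E(|X-X'|^2/p)^{-2d}\lesssim1$ for large $p$, and Hölder's inequality gives (v) with a $\tau$ of the same form. ∎

**Remark 1.** Under (v), the spans of the matrices in $\mathcal G$ form a set of subspaces of uniform measure at least $1-\delta$. The rate then holds for every regression that has one of them as its central subspace and satisfies the coverage condition.

**Remark 2.** Theorem 1 needs an exceptional set. If $X$ is uniform on $\{-1,1\}^p$ and $Y=\mathrm{sign}(b^TX)$, all vectors with $b_1>\sum_{j>1}|b_j|$ generate the same data.

## 3. Optimality of the Rate

In this section $h=d$ and $c_0\le1/2$. The response takes $2^d$ values, identified with sign vectors, and $f_k(Y)$ is the $k$-th sign.

**Theorem 2.** *Suppose Condition* (i) *holds, $p\to\infty$ and $p\le n$. Let $m$ be the number of support points if $X$ is uniform on a finite set, and let $m=\infty$ otherwise. For any estimators $\tilde{\mathcal S}$, which may use the law of $X$, there are links satisfying* (iv) *such that*
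$$E_BP\Big\{\mathrm{dist}(\tilde{\mathcal S},B)\ge\frac19\sqrt{\frac p{\min(n,m)}}\ \Big|\ B\Big\}\to1.$$

**Proof of Theorem 2.** Consider first an auxiliary experiment. Points $x_1,\ldots,x_s$ are given, with $s\ge p$ and $\sum|x_i|^2\le2sp$. We observe $B^Tx_i+\epsilon_i$, where $B\sim\gamma_p$ and the $\epsilon_i$ are independent $N(0,I_d)$.

The posterior law of the first column $b$ of $B$ is normal with precision matrix $pI+\sum x_ix_i^T$. At least $p/2$ eigenvalues of this matrix are at most $5s$. The corresponding eigenspace meets $\tilde{\mathcal S}^\perp$ in a subspace of dimension at least $p/2-d$, on which the posterior covariance is at least $I/(5s)$. Shifting a centered spherical normal vector can only decrease the probability of a centered ball. Hence, given the data, $5s|(I-P_{\tilde{\mathcal S}})b|^2$ stochastically dominates a chi-squared variable with $\lceil p/2\rceil-d$ degrees of freedom. With probability tending to one it exceeds $p/4$ and $|b|\le2$, and then
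$$\mathrm{dist}(\tilde{\mathcal S},B)\ge\frac{|(I-P_{\tilde{\mathcal S}})b|}{|b|}\ge\sqrt{\frac p{80s}}.\tag{3.1}$$

If $n\le m$, take $Y=\mathrm{sign}(Z+\epsilon)$ coordinatewise. Then $\Gamma=\pi^{-1/2}I_d$, so (iv) holds. The sample is a function of the auxiliary data with $x_i=X_i$, and $\sum|X_i|^2\le2np$ with probability tending to one. Thus (3.1) applies with $s=n$.

If $m<n$, let $x_1,\ldots,x_m$ be the support points. Condition (i) gives $m\ge p$ and $\sum|x_i|^2=mp$. Partition $\mathbb R^d$ into cubes of side $a$, and attach an independent $\epsilon_D\sim N(0,I_d)$ to each cube $D$. Each realization defines the link
$$Y=\mathrm{sign}(z+\epsilon_D),\qquad z\in D.$$
Its matrix $\Gamma$ has mean $\pi^{-1/2}I_d$. Each entry has variance at most $\sum_D(\int_D|z|\phi)^2$, which tends to zero with $a$. Also, the $B^Tx_i$ are almost surely distinct. We may therefore choose $a=a_n$ so small that, with probability tending to one, (iv) holds and the $B^Tx_i$ lie in different cubes.

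Given any $B$ with the latter property, the labels of the support points have the law of $\mathrm{sign}(B^Tx_i+\epsilon_i)$ with independent $\epsilon_i$. So, up to an error $o(1)$ in total variation, the sample can be simulated from the auxiliary data with $s=m$. Then (3.1) holds with probability tending to one on average over the random link. It therefore does so for some sequence of links satisfying (iv). ∎

**Corollary 2.** (a) *Let $\kappa\le3/4$ and $e^{-p/9}\le\tau\le p^{-5}$. For large $p$ there is a design satisfying* (i)–(iii), *with $\Sigma=I$, for which no estimator has a rate of smaller order than $\sqrt{p/n+p\tau}$ in the sense of Theorem 1.*

(b) *Let $X$ be uniform on $\{-1,1\}^p$. If $p\ge(1+a)\log_2n$ for a fixed $a>0$, then $\hat{\mathcal S}$ attains the rate $\sqrt{p/n}$ in the sense of Theorem 1. If $\log_2n-p\to\infty$, no estimator does.*

**Proof of Corollary 2.** For (a) we use a random linear code. Choose $m=2^k\in[4/\tau,8/\tau)$, and draw $a_1,\ldots,a_p$ independently and uniformly from $\mathbb F_2^k$. The probability that some nonempty set of at most four of them sums to zero is at most $p^4/m$. By Hoeffding's inequality, the probability that $|\sum_j(-1)^{a_j\cdot s}|>p/2$ for some $s\ne0$ is at most $2me^{-p/8}$. Both bounds tend to zero, so we can fix a realization for which neither event occurs.

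Let $X_j=(-1)^{a_j\cdot s}$, with $s$ uniform on $\mathbb F_2^k$. The $X_j$ are four-wise independent signs, so (i) and (ii) hold with $\eta^2=2/p$. There are $m$ support points, with pairwise inner products at most $p/2$ in modulus. Thus $\mathcal E=\{X=X'\}$ and $E(\omega\omega'1_{\mathcal E})=4/m\le\tau$. Theorem 2 now applies.

In (b), $\mathcal E=\{|X^TX'|>p\sqrt{1-\kappa}\}$. The binomial tail bound gives (iii) with $\tau=8\cdot2^{-p\{1-H_2(\alpha)\}}$, where $H_2$ is the binary entropy and $\alpha=(1-\sqrt{1-\kappa})/2$. For small $\kappa$ we have $(1+a)\{1-H_2(\alpha)\}\ge1$, so $\tau\le8/n$ and Theorem 1 applies. The converse is Theorem 2 with $m=2^p$. ∎

## 4. Examples

In both examples $d=h=1$, $f(Y)=Y$, and $B=b\sim\gamma_p$.

**Example 4.1.** The correction is needed. Let the $X_j+1$ be independent standard exponential variables, and let $Y=\pm1$ with $g(z)=(\sin z+\cos z)/2$. Differentiating the characteristic function shows that
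$$\Theta_{0j}=\frac{\mathrm{Re}\{\lambda(ib_j-b_j^2)\}}{1+b_j^2},\qquad\lambda=\frac{1-i}2\prod_j\frac{e^{-ib_j}}{1-ib_j}\ \to_p\ \frac{1-i}{2\sqrt e}.$$
Now $|b|\to_p1$, $p\sum b_j^4\to_p3$, $\sum b_j^3=O_p(p^{-1})$ and $\sum b_j^6=O_p(p^{-2})$. Therefore
$$\mathrm{dist}(\Theta_0,b)=\{1+o_p(1)\}\sqrt{3/p}.$$
Since $\|\hat\Theta-\Theta_0\|=O_p(\sqrt{p/n})$, the uncorrected estimator has this same error when $p=o(\sqrt n)$. Corollary 1 applies to the corrected one.

**Example 4.2.** Condition (ii) cannot be omitted. Let $p$ be even and $W\sim N(0,I_{p/2})$. Let $X$ be $\sqrt2(W,0)$ or $\sqrt2(0,W)$ with equal probabilities, and let $Y=\mathrm{sign}(b^TX)$. Conditions (i), (iii) and (iv) hold, with $\tau$ exponentially small.

The data depend only on the directions of the two halves of $b$, so they are independent of the ratio of the two lengths. That ratio is $1+p^{-1/2}G_p$, where $G_p$ has a nondegenerate normal limit. No estimator has error $o_p(p^{-1/2})$, however large $n$ is.

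## 5. Discussion

For most subspaces, the rate $\sqrt{p/n}$ requires neither linearity nor a smooth link once $\tau\lesssim1/n$. For independent predictors this asks only for logarithmically many of them.

The results have three limitations. First, Theorem 1 says nothing about a particular $B$ in the exceptional set. If linearity is known to hold there, the uncorrected estimator remains available. In particular, a basis with a fixed number of nonzero rows is not typical under $\gamma_p$, and we do not address variable selection. Second, the lower bound for the term $p\tau$ uses discrete designs, and we do not claim that this term is sharp under (v). Third, we keep the coverage condition of first moment methods, and we keep $d$ and $h$ fixed.

## Appendix A: Technical Conditions

Let $\omega=1+|X|^2/p$ and $\omega'=1+|X'|^2/p$. The positive constants $c_0,c_1,C_1$ and $\kappa<1$ do not depend on $n$, while $\eta$ and $\tau$ may.

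(i) $E(X)=0$, $\mathrm{Var}(X_j)=1$ for all $j$, $\lambda_{\min}(\Sigma)\ge c_1$, and $E(u^TX)^4\le C_1$ for all unit vectors $u$.

(ii) $\mathrm{Var}(X^THX)\le\eta^2p\|H\|_F^2$ for all symmetric $H$, where $\eta\ge p^{-1/2}$ and $\eta(\log p)^{3d+7}\to0$.

(iii) $E(\omega\omega'1_{\mathcal E})\le\tau$, where $\mathcal E=\{\min_{a\in\mathbb R}|X-aX'|^2<\kappa p\}$ and $0<\tau\le p^{-3}$.

(iv) $|f_k|\le1$ for all $k$, and the $d$-th singular value of $\Gamma$ is at least $c_0$.

(v) $E\{\omega\omega'(|X-X'|^2/p)^{-d/2}1_{\mathcal E}\}\le\tau$.

**Remark 3.** Condition (ii) is a weak form of the second order correlation condition of Bobkov, Chistyakov, and Götze (2020). Diagonalizing $H$ shows that (i) already gives the inequality with $\eta=\sqrt{C_1}$, so (ii) asks only for a polylogarithmic gain. By Lemma 2, $\Theta_0=B\Gamma+o_p(1)$, so (iv) is a quantitative coverage condition. Slice indicators and B-splines meet its boundedness requirement. Condition (v) is used only to make $\mathcal G$ independent of the link.

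## Appendix B: Proofs

We use the following published facts.

(F1) (Oliveira (2016).) Let $\xi_1,\ldots,\xi_m$ be i.i.d. in $\mathbb R^q$ with $E(u^T\xi_1)^4\le C\{E(u^T\xi_1)^2\}^2$ for all $u$. There is $c=c(C)>0$ such that, if $q\le cm$, then $m^{-1}\sum\xi_i\xi_i^T\succeq\frac12E\xi_1\xi_1^T$ with probability at least $1-2e^{-cm}$.

(F2) Let $G,G'$ be independent standard normal vectors, and let $\varphi$ be a $C^1$ map whose derivative grows at most polynomially. The Gaussian Poincaré inequality states that $E|\varphi(G)-E\varphi(G)|^2\le E\|\varphi'(G)\|_F^2$. For any norm, $E\|\varphi(G)-E\varphi(G)\|\le\frac\pi2E\|\varphi'(G)[G']\|$ (Pisier (1986)).

(F3) (Tropp (2015).) For symmetric $p\times p$ matrices $H_j$ and independent standard normal $G_j$, $E\|\sum G_jH_j\|\le\{2\log(2p)\|\sum H_j^2\|\}^{1/2}$.

(F4) (Esseen (1968).) A finite positive measure $\mu$ on $\mathbb R^d$ gives every ball of radius $1/T$ mass at most $C_dT^{-d}\int_{|t|\le T}|\int e_t\,d\mu|\,dt$.

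Conditions (i) and (ii) give $\|\Sigma\|\lesssim1$, $ER=1$ and $\mathrm{Var}(R)\le\eta^2$. By duality, every random variable $\xi$ with $E|\xi|^2\le1$ satisfies
$$|E(X\xi)|\lesssim1,\qquad\|E(XX^T\xi)\|\lesssim1,\qquad\|E\{(XX^T-\Sigma)\xi\}\|_F\lesssim\eta\sqrt p.\tag{B.1}$$
Since $p\le\tau^{-1/3}$,
$$p\sqrt\tau\,\bar T^{d+1}\to0.\tag{B.2}$$
Derivatives of $K_T$ of order $j$ are $O(T^{d+j})$, and $w$ is smooth with compact support. Testing against unit vectors and using (i), we get for $T\ge1$ and all $A$
$$\|\Psi_T'(A)[V]\|\lesssim T^{d+1}\|V\|,\qquad\|\Psi_T''(A)[V,\tilde V]\|\lesssim T^{d+2}\|V\|\|\tilde V\|.\tag{B.3}$$
Under (v), $Z$ has a density for almost every $B$. The suprema over functions can then be taken over countable families, so they are measurable.

**Proof of Lemma 2.** We may take $\psi$ real. Suppose first that $\psi$ is smooth and that its partial derivatives of orders $0$ to $3$ are bounded by $s$. Then $E\{N\psi(N)\}=E\nabla\psi(N)$ and $E\{(NN^T-I)\psi(N)\}=E\nabla^2\psi(N)$. Given $X$, the $\gamma_p$-law of $Z$ is $N(0,RI_d)$. The variable $\xi=E_B\psi(Z)-E\psi(N)$ therefore satisfies $|\xi|\lesssim s|R-1|$, and $E\xi^2\lesssim s^2\eta^2$. We have
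$$E_B\Delta_0=E\xi,\qquad E_B\Delta_1=E(X\xi),\qquad E_B\Delta_2=E(XX^T\xi)-p^{-1}\mathrm{tr}\{E\nabla^2\psi(N)\}\Sigma^2.$$
All three are $O(s\eta)$ by (B.1). It remains to bound the fluctuations.

The gradient of $\Delta_0$ in the $a$-th column of $B$ is $E_X\{X\partial_a\psi(Z)\}=O(s)$. The entries of $B$ have variance $1/p$, so (F2) gives $E_B\Delta_0^2\lesssim s^2(\eta^2+1/p)\lesssim s^2\eta^2$. This uses one derivative of $\psi$.

The Jacobian of $\Delta_1$ in the same column is
$$E_X\{(XX^T-\Sigma)\partial_a\psi(Z)\}+\Sigma\,\Delta_0(\partial_a\psi).$$
Its Frobenius norm is at most $C\sqrt p\{s\eta+|\Delta_0(\partial_a\psi)|\}$. Thus (F2) gives $E_B|\Delta_1|^2\lesssim s^2\eta^2$, using two derivatives.

For $\Delta_2$, let $y_a=\Sigma B\,E\nabla\partial_a\psi(N)$, and let $\sigma_j$ be the $j$-th column of $\Sigma$. The derivative of $\Delta_2$ in $B_{ja}$ is
$$H_{ja}=E_X\{XX^TX_j\partial_a\psi(Z)\}-\sigma_jy_a^T-y_a\sigma_j^T.$$
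For a unit vector $v$, the matrix with columns $H_{1a}v,\ldots,H_{pa}v$ equals
$$E_X\{(XX^T-\Sigma)(v^TX)\partial_a\psi(Z)\}+\{v^T\Delta_1(\partial_a\psi)\}\Sigma-y_av^T\Sigma.$$
Taking Frobenius norms, and then the supremum over $v$, yields
$$\Big\|\sum_{j,a}H_{ja}^2\Big\|^{1/2}\lesssim\sqrt p\Big\{s\eta+\sum_a|\Delta_1(\partial_a\psi)|\Big\}+s\|B\|.$$
By (F2), (F3) and the preceding bounds,
$$E_B\Delta(\psi)\lesssim s\eta\sqrt{\log p}.\tag{B.4}$$

Now let $|\psi|\le1$ be arbitrary. The bound (B.4) applies to $K_{T_0}*\psi$ with $s\lesssim T_0^3$. For $r=\psi-K_{T_0}*\psi$, (2.2) gives
$$\Delta(r)\lesssim p|\Xi(r)|+(1+\|B\|^2)e^{-T_0^2/4}.\tag{B.5}$$
By Lemma 1(b) and $\tau\le p^{-3}$, this has mean $O(p^{-1/2})=O(\eta)$. The first assertion follows.

For the second, write $\psi=\psi_1+\psi_2$ with $\psi_1(z)=\psi(z)1(|z|\le T_0)$. By (B.1),
$$\Delta(\psi_2)\lesssim\{E_X1(|Z|>T_0)\}^{1/2}+(1+\|B\|^2)P(|N|>T_0)^{1/2}.$$
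The right side does not depend on $\psi$. Its mean is $O(\eta)$, because $E_BE_X1(|Z|>T_0)\le P(R>2)+P(2|N|^2>T_0^2)\lesssim\eta^2$. Since $\|\psi_1\|_1\lesssim T_0^d$, Fourier inversion gives
$$\Delta(K_{T_0}*\psi_1)\lesssim T_0^d\int_{|t|\le2T_0}\Delta(e_t)\,dt,$$
and the right side has mean $O(\eta T_0^{2d+4})$ by (B.4). Finally, $\|\psi_1\|_2\lesssim T_0^{d/2}$, so (B.5) and Lemma 1(c) give $E_B\sup_\psi\Delta(\psi_1-K_{T_0}*\psi_1)\lesssim\eta T_0^{d/2}$. ∎

**Proof of Lemma 3.** (a) For the moment let $M$ be a free parameter in the ball $\mathcal M$ of symmetric matrices with $\|M-I\|_F<1/2$. The even kernel $K_{T,M}(z)=\det(M)K_T(Mz)$ has Fourier multiplier $\chi(M^{-1}t/T)$. This is $1$ for $|t|\le T/2$ and $0$ for $|t|\ge3T$. Fix $k$, and put
$$\psi_M(z)=w(Mz)g_k(z),\qquad\mu(z)=E_XK_{T,M}(z-Z'),\qquad\nu(z)=E_X\{X'K_{T,M}(z-Z')\}.$$
The $k$-th column of $\det(M)\Psi_T(BM)$ is
$$E_X\{X(\mu\psi_M)(Z)\}-E_X(\nu\psi_M)(Z).$$
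If $\mu\psi_M$ and $\nu\psi_M$ are replaced by their convolutions with $K_{T,M}$, both terms become $\int\mu\nu\psi_M$ and cancel. Subtract this zero, and expand $\mu$ and $\nu$ as Fourier integrals. With $r_{M,t}=\psi_Me_t-K_{T,M}*(\psi_Me_t)$, the column equals
$$(2\pi)^{-d}\int\chi(M^{-1}t/T)\Big[E_Xe_{-t}(Z')\,E_X\{Xr_{M,t}(Z)\}-E_X\{X'e_{-t}(Z')\}\,E_Xr_{M,t}(Z)\Big]dt.$$
Its norm is therefore at most
$$C\sqrt p\int_{|t|\le3T}\zeta(t)\sup_{M\in\mathcal M}|\Xi(r_{M,t})|\,dt.\tag{B.6}$$

The multipliers show that $K_{T/4}*r_{M,t}=0$ for every $M$, so the same holds for each derivative $\partial_M^\alpha r_{M,t}$. These derivatives are bounded uniformly in $z,t,T,M$. Indeed, $w$ is smooth with compact support, and $\|\partial_M^\alpha K_{T,M}\|_1$ does not depend on $T$. Sobolev's inequality on $\mathcal M$, applied to each coordinate and summed, gives
$$\sup_{M\in\mathcal M}|\Xi(r_{M,t})|^2\lesssim\sum_{|\alpha|\le d^2}\int_{\mathcal M}|\Xi(\partial_M^\alpha r_{M,t})|^2dM.$$
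By Lemma 1(b) at frequency $T/4$, this has mean $O(e^{-cT^2}+\tau)$. Under (v), Lemma 1(c) gives the same bound with the supremum taken also over $g$, since $r_{M,t}$ is integrable and $\|r_{M,t}\|_2\lesssim1$.

By Lemma 1(a) and (B.2),
$$\int_{|t|\le3\bar T}\{E_B\zeta(t)^2\}^{1/2}dt\lesssim1+\bar T^d\sqrt\tau\lesssim1.\tag{B.7}$$
On $\Omega$ we have $(B^TB)^{-1/2}\in\mathcal M$ for large $p$. The Cauchy–Schwarz inequality in (B.6) now proves (a).

(b) From here on $M=(B^TB)^{-1/2}$ and $B\in\Omega$. Take $|x|\le1$ and $\|V\|\le1$, and set $u=\Sigma^{-1}Qx$. Then $|u|\lesssim1$ and $u^T\Sigma B=0$. The $k$-th entry of $u^T\Psi_T'(A)[V]$ is $(2\pi)^{-d}\int\chi(t/T)I_t(A)\,dt$, where
$$I_t(A)=E_X\Big[u^T(X-X')\big\{it^TV^T(X-X')w(A^TX)+X^TV\nabla w(A^TX)\big\}e_t(A^TX)e_{-t}(A^TX')g_k(Z)\Big].$$
On expansion, $I_t(A)$ is a sum of boundedly many products of an expectation over $X$ and one over $X'$, with coefficients $O(1+|t|)$. Each expectation is bounded, by (i).

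At $A=U$, the expectation over $X'$ is that of $e_{-Mt}(Z')$ times at most two linear forms, so it is $O\{p\zeta(Mt)\}$. Replacing $T$ by $T_0$ therefore changes the entry by at most
$$Cp\int_{T_0/2\le|t|\le3\bar T}(1+|t|)\zeta(t)\,dt.$$
The mean of this bound tends to zero, by Lemma 1(a) and (B.2). By (B.3), replacing $U$ by $B$ then costs $O(T_0^{d+2}p^{-1/4})=o(1)$.

Since $u^T\Sigma B=0$, for every vector $v$ and bounded $\psi$,
$$E_X\{(u^TX)\psi(Z)\}=u^T\Delta_1(\psi),\qquad E_X\{(u^TX)(v^TX)\psi(Z)\}=u^T\Sigma v\,E\psi(N)+u^T\Delta_2(\psi)v.$$
Substitute these in $I_t(B)$, and note that $u^T\Sigma V=x^TQV$. Only products in which $u$ and $V$ act on the same copy of $X$ have a main term, and we obtain
$$I_t(B)=e^{-|t|^2/2}x^TQV\,E\big[\{2it\,w(N)+\nabla w(N)\}e_t(N)g_k(N)\big]+O\Big\{(1+|t|)\sum_\psi\Delta(\psi)\Big\}.$$
Here $\psi$ runs over $e_{-t}$, $wg_ke_t$ and $(\partial_aw)g_ke_t$ for $a\le d$. By Lemma 2 and (ii), the integral of the error over $|t|\le2T_0$ has mean $O(\eta T_0^{3d+5})=o(1)$. Under (v) this remains true after taking the supremum over $g$.

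By Fourier inversion, the main term integrates to
$$x^TQV\int(2w\nabla\phi+\phi\nabla w)\phi\,g_k+o(1).$$
This is the $k$-th entry of $-x^TQV\Gamma_\rho$, up to $o(1)$. None of the error bounds depends on $x$, $V$ or $T$, so (b) follows.

(c) Apply (F4) to the measure $E_X\{\omega1(U^TX\in\cdot)\}$, whose Fourier transform has modulus at most $\zeta(Mt)$. Cover $\mathbb R^d$ by cubes of side $1/T$. Since $K_T(z)=T^dK_1(Tz)$ and $K_1$ is rapidly decreasing, summing over the cubes gives $J_2\lesssim\int_{|t|\le3\bar T}\zeta(t)\,dt$ on $\Omega$. Now use (B.7). ∎

**Proof of Theorem 1.** Let $L\ge1$ be a large constant. Implied constants do not depend on $L$, and $o(\cdot)$ refers to $n\to\infty$ with $L$ fixed. Put
$$\mathcal L=\{l\ge l_0:2^{-l}>Lr_n\}.$$
The algorithm performs every step in $\mathcal L$. Moreover $T_l\in[T_0,\bar T]$ for $l\in\mathcal L$, and
$$\sum_{l\in\mathcal L}2^l\le\frac2{Lr_n},\qquad\sup_{l\ge l_0}2^{-l}T_l^{d+2}\to0.\tag{B.8}$$

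*The set $\mathcal G$.* For a sequence $\alpha_n\to0$, let $\mathcal G$ consist of the $B\in\Omega$ such that
$$\max_k\Delta(g_k)\le\alpha_n2^{-l_0},\qquad J_1\le\alpha_n,\qquad J_2\le L^{1/4},\qquad\sum_{l\in\mathcal L}2^l\|\Psi_{T_l}(U)\|\le L^{-1/2}.$$
By Lemma 2 and (ii), $2^{l_0}E_B\Delta(g_k)\to0$. By Lemma 3(a) and (B.8), the last sum has mean on $\Omega$ at most
$$C\sqrt p\sum_{l\ge0}2^le^{-c(l+\log p)^2}+\frac{C\sqrt{p\tau}}{Lr_n}\le o(1)+\frac CL.$$
If $\alpha_n\to0$ slowly enough, Lemma 3(b), (c) and Markov's inequality give $\gamma_p(\mathcal G^c)\le CL^{-1/4}+o(1)$. Under (v), define $\mathcal G$ with suprema over $g$; the same bound holds. Fix $B\in\mathcal G$. The rest of the proof is uniform in $B$ and in the link.

*The initial estimator.* The matrices $X_i\{f(Y_i)-\Theta_0^TX_i\}^T$ have mean zero. Their expected squared Frobenius norm is $O(p)$, by (i) and $\|\Theta_0\|\lesssim1$. The columns of $\Theta_0-B\Gamma$ are $\Sigma^{-1}\Delta_1(g_k)$. By (F1) and Chebyshev's inequality, with probability at least $1-C/L-o(1)$,
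$$\|\hat\Theta-B\Gamma\|\lesssim\sqrt{Lp/n}+\alpha_n2^{-l_0}=o(1).\tag{B.9}$$
On this event the $d$-th singular value of $\hat\Theta$ is at least $c_0/2$. Hence $\|QA_{l_0}\|\lesssim\|Q\hat\Theta\|\le\|\hat\Theta-B\Gamma\|$. For large $L$ and $n$,
$$\mathrm{dist}(A_{l_0},B)\le\max(2^{-l_0},Lr_n).\tag{B.10}$$

*Sampling error in one step.* Let $l\in\mathcal L$, $\varepsilon=2^{-l}$ and $T=T_l$. Condition on the observations used so far, and suppose that (B.9) holds and $\mathrm{dist}(A_l,B)\le\varepsilon$. Since $K_T$ and $w$ are radial, replacing $A_l$ by $A_lO$, with $O$ orthogonal, replaces $S_l$ by $S_lO$. We may thus assume that
$$A=A_l=U+V,\qquad\|V\|\le\sqrt2\varepsilon,\qquad\|QV\|\le\varepsilon.$$
By (B.3) and the definition of $\mathcal G$, $\|\Psi_T(A)\|\lesssim T^{d+1}\varepsilon=o(1)$. Also,
$$\sup_zE_X\{\omega|K_T(A^TX-z)|\}\le J_2+CT^{d+1}\varepsilon\lesssim L^{1/4}.$$
Since $|X|\le\sqrt p\,\omega$, the conditional mean of a summand of $\hat\Psi_l$, given either of its two observations $(X_i,Y_i)$, has norm $O\{L^{1/4}(|X_i|+\sqrt p)\}$. The summand itself has second moment $O(pT^{2d})$. Hoeffding's decomposition, with $n_l\gtrsim2^lp\gtrsim T^{2d}$, gives
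$$E\|\hat\Psi_l-\Psi_T(A)\|_F^2\lesssim\frac{L^{1/2}p}{n_l}+\frac{pT^{2d}}{n_l^2}\lesssim\frac{L^{1/2}p}{n_l}.$$
By (i), $E|(\hat\Sigma_l-\Sigma)v|^2\lesssim p|v|^2/n_l$ for fixed $v$. Therefore
$$\xi=\hat\Psi_l-\Psi_T(A)-(\hat\Sigma_l-\Sigma)\Sigma^{-1}\Psi_T(A)$$
obeys the same second moment bound. By Chebyshev's inequality and (F1), we have $\|\xi\|\le L^{-1/8}\varepsilon$ and $\hat\Sigma_l\succeq\Sigma/2$, except with conditional probability at most
$$CL^{3/4}2^l\sqrt{p/n}+2e^{-cn_l}.\tag{B.11}$$

*Contraction.* Outside this exceptional event, $\hat\Sigma_l^{-1}\hat\Psi_l=\Sigma^{-1}\Psi_T(A)+\hat\Sigma_l^{-1}\xi$. Replacing $I-AA^T$ by $Q$ in front of the first term costs $O(T^{d+1}\varepsilon^2)$. Expand $\Psi_T$ about $U$, and use (B.3), (B.8) and the definition of $\mathcal G$. Uniformly in $l$,
$$(I-AA^T)\hat\Sigma_l^{-1}\hat\Psi_l=-QV\Gamma_\rho+O(L^{-1/8}\varepsilon)+o(\varepsilon).$$
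By (B.9) and $B\in\Omega$, $A^T\hat\Theta=\Gamma+o(1)$, so $(A^T\hat\Theta)^+=\Gamma^++o(1)$. By (2.1), $\|\Gamma_\rho\Gamma^+-I_d\|\le1/4$. Thus, for large $L$ and $n$,
$$\|S_l+QV\|\le\varepsilon/2.$$
In particular $\|S_l\|\le2\varepsilon$, and the step is not replaced by zero. Since $A^TS_l=0$, the singular values of $A+S_l$ are at least one. Hence
$$\mathrm{dist}(A_{l+1},B)\le\|Q(A+S_l)\|=\|Q(QV+S_l)\|\le2^{-l-1}.$$

*Conclusion.* By (B.8), the probabilities (B.11) sum over $\mathcal L$ to at most $CL^{-1/4}+o(1)$. Let $l_*$ be the first integer $l\ge l_0$ outside $\mathcal L$. By (B.10) and induction, $\mathrm{dist}(A_{l_*},B)\le Lr_n$ with probability at least $1-CL^{-1/4}-o(1)$. This includes the case where $\mathcal L$ is empty.

Each later step moves the subspace by at most $\|S_l\|\le2^{1-l}$, so together they move it by at most $4\cdot2^{-l_*}\le4Lr_n$. Choose $L$ so large that the terms $CL^{-1/4}$ above are less than $\delta/2$, and set $C_\delta=5L$. ∎
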